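# Where Does Retraining on Curated Data End Up?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model is repeatedly retrained on a mixture of real data, with weight $\alpha$, and its own samples, each picked by a user from a pool of $K$ candidates. For this model of Ferbach et al. (2024), existing analyses of finite pools establish convergence when $\alpha>1-1/K$, so that real data must dominate.

We determine the long-run behaviour for every $\alpha>0$, every pool size, every reward function and every initial model. The iterates either converge in total variation, or split into a part that converges and a part of fixed mass that collapses onto the highest rewards. For rewards bounded above, we prove a non-asymptotic error bound that holds in both regimes with absolute constants.

We also find how much real data prevents collapse: exactly for pools of size two, for unbounded rewards and in the limit of large pools, and within a factor of three otherwise. For pools of size two, the limit has a closed form in terms of Chandrasekhar's $H$-function. Finally, we show that small errors made in every round do not accumulate.

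## 1 Introduction

Generative models are increasingly trained on data produced by their predecessors. This can degrade them (Shumailov et al., 2024), and a sufficient share of real data can stabilise them (Bertrand et al., 2024). The synthetic data that reach the web have usually been selected by people: a user generates several candidates and publishes a favourite. Ferbach et al. (2024) modelled this feedback and showed that, without real data, it maximises the users' reward. This note concerns what happens when real data are present.

**Retraining on curated data** Let $p_{\rm ref}$ be the distribution of real data on a measurable space $\mathcal X$. Let $r:\mathcal X\to\mathbb R$ be a measurable reward, and call $w=e^r$ the *weight*. A user draws $K\ge2$ independent candidates $x_1,\dots,x_K$ from a model $p$ and keeps $x_i$ with probability $w(x_i)/\sum_jw(x_j)$. The kept sample has distribution $Cp=h_p(w)\,p$, where

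$$
h_p(s)=K\,\mathbb E\Big[\frac{s}{s+S}\Big],\qquad S=\sum_{j=1}^{K-1}w(X_j),\qquad X_j\overset{\text{i.i.d.}}{\sim}p .
$$

The next model is fitted to a mixture with real-data fraction $\alpha\in(0,1)$:

$$
p_{t+1}=Fp_t,\qquad Fp=\alpha\,p_{\rm ref}+(1-\alpha)\,Cp. \tag{1}
$$

The map $C$ is $K$-Lipschitz in total variation, so $F$ is a contraction when $\alpha>1-1/K$. With four candidates per pool, this asks for more than 75% real data. Below that level, $F$ can expand distances. We ask whether (1) still converges, how fast, and to what.

### 1.1 Related work

**Self-consuming models with curation** For $\alpha>0$ and $p_0=p_{\rm ref}$, Ferbach et al. (2024) show that $\mathbb E_{p_t}[w]$ stays above its initial value. They also bound $\mathrm{KL}(p_t\|p_{\rm ref})$ when $\alpha>1-1/K$. Zhao et al. (2025) allow noisy rewards. They prove convergence for finite $K$ when $\alpha>1-1/K$, and treat $K=\infty$ separately. Wei et al. (2026) let preferences evolve with the model on a finite set of instances, and give conditions for geometric convergence. Falahati et al. (2026) study curation with several rewards. We know of no analysis in this literature that covers all $\alpha$ for finite $K$.

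**Selection and mutation** For $K=\infty$, the factor $h_p(s)$ is replaced by $s/\mathbb E_p[w]$. Equation (1) is then the house-of-cards model of Kingman (1978), who found its limit and the collapse phenomenon, known in that literature as condensation.

Yuan (2017) lets fitness depend on the population, on a bounded interval of types, and proves convergence under monotonicity assumptions akin to our Lemma 1(b). Iterating from the top type and capping the types are devices from this line of work. The qualitative convergence of the law of a bounded reward should also be credited to it. We add the inequality in Lemma 2, non-asymptotic rates and stability, the finite-pool thresholds, and the unbounded case.

**Equations of the same form** Vojnovic and Yun (2025) show that stationary policies of the GRPO algorithm satisfy $(1-A/\beta)\pi=\pi_{\rm ref}$, where $A$ is a group-relative advantage. They observe that this forces $A<\beta$. We use the corresponding bound on $h$ at a fixed point of (1).

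For $K=2$, our fixed-point equation turns out to be the $H$-equation of radiative transfer. Its factorisation, integral formula and second solution are classical (Chandrasekhar, 1950, Chapter V). We derive the versions that we need.

### 1.2 Summary of our findings

- For every $\alpha$, $K$, $r$ and $p_0$, there is a measure $\nu$ of mass $1-m$ to which $p_t$ converges in total variation away from the highest rewards. The remaining mass $m$ moves to the highest rewards. Both $\nu$ and $m$ depend on $p_0$ only through the highest reward it can produce.

- On a finite space with fully supported real data, $m=0$ and convergence is geometric for every $\alpha>0$.

- For rewards bounded above, we give an error bound that is uniform across the two regimes. In a $d$-dimensional Gaussian example, it is $O(\sqrt{d\log T/T})$ at round $T$ and $O(d\log T/T)$ on average, whatever the values of $\alpha$ and $K$.

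- For rewards unbounded above, $m>0$ exactly when $\alpha<1-1/K$. For rewards bounded above, one expectation under $p_{\rm ref}$ locates the transition within a factor of three.

- For $K=2$ and rewards bounded above, we obtain $\nu$, $m$ and the critical real-data fraction in closed form.

We do not determine the exact transition for $2<K<\infty$ with rewards bounded above, nor whether the square root in the last-iterate bound is needed.

### 1.3 Conventions

Let $b\le\infty$ be the essential supremum of $r$ under $p_0+p_{\rm ref}$. No iterate puts mass on $\{r>b\}$, so we discard this set. Rescaling all weights does not change (1). In the *bounded case*, $b<\infty$, we therefore take $w=e^{r-b}\in(0,1]$. Rewards need not be bounded below.

We adjoin to $\mathcal X$ a point $\top$, of weight $1$ in the bounded case and $\infty$ otherwise, with $s/(s+\infty)=0$. A measure $\sigma$ on $\mathcal X$ of mass at most one is completed to the distribution

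$$
\bar\sigma=\sigma+(1-\sigma(\mathcal X))\,\delta_\top .
$$

Inequalities between measures hold set by set, and $\mathrm{TV}(p,q)=\sup_A|p(A)-q(A)|$. We write $p\preceq q$ if the law of the weight under $q$ stochastically dominates its law under $p$. The function $h_p$ depends only on this law.

## 2 The limit of the retraining loop

We first study a single round of curation. We then construct the limit, bound the distance to it, and determine when it involves collapse. The proofs of the lemmas and theorems are in the appendices.

### 2.1 The curation step

Stronger rivals make every candidate less likely to be kept. The first lemma records this fact and a quantitative version of it.

**Lemma 1.** *For any distributions $p$ and $q$:*

*(a) $\sup_s|h_p(s)-h_q(s)|\le K^2\,\mathrm{TV}(p,q)$. If the weights are finite, then $h_p$ is strictly increasing and strictly concave, with $h_p(0)=0$ and $h_p<K$.*

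*(b) If $p\preceq q$, then $h_p\ge h_q$.*

*(c) If $p\preceq q$ and all weights are at most one, then*

$$
h_p(1)\ge\Big(1+\frac{\mathbb E_q[w]-\mathbb E_p[w]}{4}\Big)h_q(1).
$$

The second lemma improves the Lipschitz constant $K$.

**Lemma 2.** *If all weights are at most $\theta<\infty$, then for any distributions $p$ and $q$,*

$$
\mathrm{TV}(Cp,Cq)\le h_q(\theta)\,\mathrm{TV}(p,q).
$$

The constant depends on only one of the two distributions, however far apart they are. We will take $q$ to be a fixed point at which $h_q(\theta)\le1/(1-\alpha)$. The distance to that fixed point can then never increase, even though $F$ may expand other distances.

### 2.2 The stationary equation

For a measure $\sigma$ on $\mathcal X$ of mass at most one, define

$$
\Phi(\sigma)=\alpha\,p_{\rm ref}+(1-\alpha)\,h_{\bar\sigma}(w)\,\sigma .
$$

Let $\nu_0=0$, $\nu_{t+1}=\Phi(\nu_t)$ and $m_t=1-\nu_t(\mathcal X)$. This is the loop started with all its mass at $\top$.

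**Theorem 1.** *The measures $\nu_t$ increase to the smallest fixed point $\nu$ of $\Phi$, and $p_t\ge\nu_t$ for all $t$. The limit satisfies*

$$
\frac{d\nu}{dp_{\rm ref}}=\frac{\alpha}{1-(1-\alpha)h_{\bar\nu}(w)}. \tag{2}
$$

*Let $m=1-\nu(\mathcal X)$. If $m=0$, then $\mathrm{TV}(p_t,\nu)\le m_t\to0$. In the bounded case, the number $\rho=(1-\alpha)h_{\bar\nu}(1)$ satisfies*

$$
\rho\le1-\alpha\,p_{\rm ref}(w=1)\qquad\text{and}\qquad m_t\le\rho^t. \tag{3}
$$

Thus $\rho<1$ implies $m=0$ and $\mathrm{TV}(p_t,\nu)\le\rho^t$. This always applies when $\mathcal X$ is finite and $p_{\rm ref}$ has full support. In the other direction, $m>0$ forces $\rho=1$ and $p_{\rm ref}(w=1)=0$.

### 2.3 Convergence in both regimes

Theorem 1 does not give convergence when $m>0$. It also says little when $\rho$ is extremely close to one, as can happen on an exponentially large finite space. To cover these situations in the bounded case, define

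$$
\mathcal E_t=\int(1-w)\,d|p_t-\nu|,\qquad \Lambda_T=\frac1T\log\frac{T}{\mathbb E_{p_1}[w^T]} .
$$

The error $\mathcal E_t$ is a total variation error that discounts near-maximal rewards. It also bounds $|\mathbb E_{p_t}[w]-\mathbb E_{\bar\nu}[w]|$. For every $\varepsilon>0$,

$$
\Lambda_T\le\varepsilon+\frac1T\log\frac{T}{p_1(r\ge b-\varepsilon)} .
$$

Since $p_1$ and $p_0+p_{\rm ref}$ have the same null sets, it follows that $\Lambda_T\to0$.

**Theorem 2.** *For every $\alpha\in(0,1)$, $K\ge2$, $r$ and $p_0$, and every $a<b$,*

$$
|p_t-\nu|(\{r\le a\})\to0. \tag{4}
$$

*In the bounded case, for every $T\ge3$,*

$$
\frac1T\sum_{t=1}^T\mathcal E_t\le14\,\Lambda_T\qquad\text{and}\qquad\mathcal E_T\le20\sqrt{\Lambda_T}. \tag{5}
$$

The rarity of high rewards enters only through a logarithm. If $p_0=p_{\rm ref}$, the density of $p_1$ increases with $w$, so $\mathbb E_{p_1}[w^T]\ge\mathbb E_{p_{\rm ref}}[w^T]$. The resulting bounds involve neither $\alpha$ nor $K$.

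We say that the loop *collapses partially* if $m>0$. In that case, (4) gives $\liminf_tp_t(r>a)\ge m$ for every $a<b$, whereas $p_{\rm ref}(r>a)\to0$ as $a\uparrow b$. Hence $\mathrm{KL}(p_t\|p_{\rm ref})\to\infty$.

Suppose instead that $\rho<1$ and that $p_0$ has a bounded density with respect to $p_{\rm ref}$. Then $U_t=\|dp_t/dp_{\rm ref}\|_\infty$ satisfies $U_{t+1}\le\alpha+(1-\alpha)h_{p_t}(1)U_t$, and the coefficient of $U_t$ tends to $\rho$. Therefore

$$
\limsup_{t\to\infty}\mathrm{KL}(p_t\|p_{\rm ref})\le\log\frac{\alpha}{1-\rho}.
$$

### 2.4 How much real data prevents collapse

In the bounded case, let $I=\mathbb E_{p_{\rm ref}}[1/(1-w)]\in(1,\infty]$. This quantity is large when real data often have near-maximal reward.

**Theorem 3.**

*(a) In the bounded case,*

$$
\alpha\ge\min\Big\{1-\frac1K,\frac1I\Big\}\ \Longrightarrow\ \rho<1,\qquad\quad \alpha<\frac{1-1/K}{1+I}\ \Longrightarrow\ m>0 .
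$$

*(b) In the bounded case, $m\to\max\{0,1-\alpha I\}$ as $K\to\infty$.*

*(c) If $b=\infty$, then $1-m$ is the smallest root in $[0,1]$ of $x=\alpha+(1-\alpha)x^K$. In particular, $m>0$ if and only if $\alpha<1-1/K$.*

If $I=\infty$, any positive fraction of real data prevents collapse. If $I<\infty$, the ratio of the two thresholds in (a) is at most $1+K/(K-1)\le3$. The limit in (b) is Kingman's condensate mass.

**Pools of size two** For $K=2$ in the bounded case, define

$$
D(z)=1-4\alpha(1-\alpha)\,\mathbb E_{p_{\rm ref}}\Big[\frac{z^2}{z^2-w^2}\Big],\qquad
H(s)=\exp\Big(-\frac s\pi\int_0^\infty\frac{\log D(iy)}{s^2+y^2}\,dy\Big),
$$

and

$$
J=\mathbb E_{p_{\rm ref}}\Big[\frac1{1-w^2}\Big],\qquad \alpha_c=\frac12\Big(1-\sqrt{1-1/J}\Big).
$$

When $w$ is uniform on $(0,1]$, the function $H$ is Chandrasekhar's function for isotropic scattering with albedo $4\alpha(1-\alpha)$.

**Theorem 4.** *Let $K=2$ and $b<\infty$. Then*

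$$
\frac{d\nu}{dp_{\rm ref}}=
\begin{cases}
\alpha H(w), & \alpha\ge1/2,\\[1ex]
\alpha H(w)\,\dfrac{z+w}{z-w}, & \alpha<1/2.
\end{cases} \tag{6}
$$

*Here $z$ is the unique zero of $D$ in $(1,\infty)$ if $\alpha_c<\alpha<1/2$, and $z=1$ if $\alpha\le\alpha_c$. If $\alpha>\alpha_c$, then $\rho<1$. If $\alpha\le\alpha_c$, then*

$$
m=\frac{H(1)}{1-\alpha}\big(1-4\alpha(1-\alpha)J\big). \tag{7}
$$

*In particular, the loop collapses partially if and only if $\alpha<\alpha_c$.*

**Gaussian data** Let $p_0=p_{\rm ref}$ be the standard Gaussian distribution on $\mathbb R^d$, and let $r(x)=-\|x\|^2/2$. Then $\mathbb E_{p_{\rm ref}}[w^n]=(1+n)^{-d/2}$, so

$$
\Lambda_T\le\frac{(1+d/2)\log(1+T)}{T}.
$$

Expanding $I$ and $J$ as geometric series shows that both are infinite for $d\le2$. In those dimensions, convergence is geometric for every $\alpha$ and $K$. For $d\ge3$,

$$
I=\zeta(d/2),\qquad J=(1-2^{-d/2})\,\zeta(d/2),
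$$

so a small enough $\alpha$ causes partial collapse. For example, $d=4$ and $K=2$ give $\alpha_c=(1-\sqrt{1-8/\pi^2})/2\approx0.28$.

## 3 Extensions

Throughout this section we consider the bounded case.

**Inexact retraining** Suppose that models $\hat p_t$, supported on $\{r\le b\}$, satisfy $\mathrm{TV}(\hat p_{t+1},F\hat p_t)\le\eta$. If $\rho<1$, Lemma 2 gives $\mathrm{TV}(F\hat p_t,\nu)\le\rho\,\mathrm{TV}(\hat p_t,\nu)$. Hence

$$
\mathrm{TV}(\hat p_t,\nu)\le\rho^t+\frac{\eta}{1-\rho}. \tag{8}
$$

The same argument applies in expectation. On a finite space, retraining on the empirical distribution of $n$ independent draws from $F\hat p_t$ gives $\eta=\frac12\sqrt{|\mathcal X|/n}$.

The bound also covers rewards that vary between users and rounds while staying uniformly within $\eta/2$ of $r$. Each choice probability is then at least $e^{-\eta}$ times its nominal value, so the total variation error is at most $\eta$.

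Stability also holds in the collapsing regime, provided that $b$ is the essential supremum of $r$ under $p_{\rm ref}$. Since $F$ is $K$-Lipschitz, $\mathrm{TV}(\hat p_t,F^T\hat p_{t-T})\le K^T\eta$. Apply (5) from the initial model $\hat p_{t-T}$, using $F\hat p_{t-T}\ge\alpha p_{\rm ref}$. For all $t\ge T\ge3$, this yields

$$
\int(1-w)\,d|\hat p_t-\nu|\le20\sqrt{\frac1T\log\frac{T}{\alpha\,\mathbb E_{p_{\rm ref}}[w^T]}}+2K^T\eta .
$$

The long-run error therefore tends to zero with $\eta$, for every $\alpha>0$.

**Other choice models** Let each user have their own nondecreasing function $f$ and their own noise distribution. The user keeps the candidate that maximises $f(r(x_i))+\xi_i$, where the $\xi_i$ are i.i.d. and ties are broken uniformly. This includes probit choice, noiseless best-of-$K$ selection, and mixtures of temperatures.

Define $h_p(s)$ as $K$ times the probability that a candidate of weight $s$ beats $K-1$ draws from $p$. This function is nondecreasing and satisfies $h_p(1)\ge1$. It also satisfies Lemma 1(b) and the Lipschitz bound in Lemma 1(a).

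The proofs of Lemma 2 and Theorem 1 use no other property of $h$, so both results remain valid, as does (8). In particular, on a finite space with fully supported real data, every such loop converges geometrically for every $\alpha>0$.

## A The curation step

### A.1 Proof of Lemma 1

The function $s/(s+S)$ takes values in $[0,1]$, and the $(K-1)$-fold products of $p$ and $q$ are within $(K-1)\mathrm{TV}(p,q)$ in total variation. This gives the Lipschitz bound. The other claims in (a) hold for $Ks/(s+S)$ at each fixed $S\in(0,\infty)$, and hence for its expectation.

If $p\preceq q$, take $K-1$ independent pairs $W_j\le W_j'$ whose marginals are the weight laws under $p$ and $q$. Their sums satisfy $S\le S'$, which proves (b).

For (c), let $S'_{-j}=S'-W'_j$. Since $1+S\le K$ and $1+S'\le2+S'_{-j}$,

$$
\frac1{1+S}-\frac1{1+S'}=\frac{\sum_j(W_j'-W_j)}{(1+S)(1+S')}\ge\frac1K\sum_{j=1}^{K-1}\frac{W_j'-W_j}{2+S'_{-j}} .
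$$

In each summand, the numerator and denominator are independent. Moreover, $2+S'_{-j}\le2(1+S')$. Taking expectations gives

$$
h_p(1)-h_q(1)\ge\frac{K-1}{2K}\big(\mathbb E_q[w]-\mathbb E_p[w]\big)\,h_q(1),
$$

and $(K-1)/(2K)\ge1/4$. ∎

### A.2 Proof of Lemma 2

Let $\varepsilon=\mathrm{TV}(p,q)$, which we may assume is positive. Write $p=\mu+\varepsilon p'$ and $q=\mu+\varepsilon q'$, where $\mu=p\wedge q$ and $p',q'$ are distributions.

Draw $X\sim p'$ and $Y\sim q'$ independently. Set $Z=Y$ if $w(Y)\ge w(X)$, and $Z=X$ otherwise. Let $u=\mu+\varepsilon\,\mathrm{Law}(Z)$. Then $p\preceq u$ and $q\preceq u$, and

$$
\mathrm{TV}(u,p)+\mathrm{TV}(u,q)\le\varepsilon\,\mathbb P(w(Y)\ge w(X))+\varepsilon\,\mathbb P(w(Y)<w(X))=\varepsilon .
$$

By Lemma 1(b),

$$
Cu-Cp=h_u(w)\,u-h_p(w)\,p\le h_u(w)(u-p).
$$

Taking the mass of the positive part gives $\mathrm{TV}(Cu,Cp)\le h_u(\theta)\mathrm{TV}(u,p)$. The same holds with $q$ in place of $p$. By the triangle inequality,

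$$
\mathrm{TV}(Cp,Cq)\le h_u(\theta)\,\varepsilon\le h_q(\theta)\,\varepsilon .\qquad∎
$$

## B Convergence

### B.1 Proof of Theorem 1

The map $\Phi$ preserves the set of measures of mass at most one, and it equals $F$ on distributions on $\mathcal X$. If $\sigma\le\sigma'$, then $\bar\sigma'\preceq\bar\sigma$, so $\Phi(\sigma)\le\Phi(\sigma')$ by Lemma 1(b).

Induction from $\nu_0=0$ now shows that $\nu_t\le\nu_{t+1}$, that $\nu_t\le p_t$, and that $\nu_t$ lies below every fixed point. The sequence converges in total variation to a measure $\nu$, which is a fixed point by Lemma 1(a).

Each $\nu_t$ is absolutely continuous with respect to $p_{\rm ref}$, and so is $\nu$. The fixed-point equation reads

$$
\big(1-(1-\alpha)h_{\bar\nu}(w)\big)\,\nu=\alpha\,p_{\rm ref}, \tag{9}
$$

which gives (2). If $m=0$, then $p_t$ and $\nu$ are distributions that both dominate $\nu_t$, so $\mathrm{TV}(p_t,\nu)\le m_t$.

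In the bounded case, $F\bar\nu_t=\bar\nu_{t+1}$. Evaluating this at $\top$ gives

$$
m_{t+1}=\rho_tm_t,\qquad\text{where }\rho_t=(1-\alpha)h_{\bar\nu_t}(1)>0. \tag{10}
$$

The sequence $m_t$ is positive and nonincreasing, so $\rho_t\le1$. By Lemma 1, $\rho_t\uparrow\rho$. Hence $\rho\le1$ and $m_t\le\rho^t$. Finally, restricting (9) to $\{w=1\}$ gives

$$
\alpha\,p_{\rm ref}(w=1)=(1-\rho)\,\nu(w=1)\le1-\rho .\qquad∎
$$

### B.2 Proof of Theorem 2 in the bounded case

Write $\Lambda=\Lambda_T$, and note that $T\Lambda\ge\log T\ge1$.

**The average error** Define

$$
A_t=\int(1-w)\,d(p_t-\nu_t),\qquad B_t=\int(1-w)\,d(\nu-\nu_t).
$$

Both lie in $[0,m_t]$, and $\mathcal E_t\le A_t+B_t$. They can also be written as

$$
A_t=\mathbb E_{\bar\nu_t}[w]-\mathbb E_{p_t}[w],\qquad B_t=\mathbb E_{\bar\nu_t}[w]-\mathbb E_{\bar\nu}[w].
$$

Let $g_t=(1-\alpha)h_{p_t}(1)$. Since $p_t\preceq\bar\nu_t$ and $\bar\nu\preceq\bar\nu_t$, Lemma 1(c) gives

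$$
g_t\ge\rho_t(1+A_t/4),\qquad 1\ge\rho\ge\rho_t(1+B_t/4). \tag{11}
$$

By concavity, $h_{p_t}(w)\ge w\,h_{p_t}(1)$, so $p_{t+1}\ge g_t\,w\,p_t$. Iterating and taking total masses shows that, for $n\le T$,

$$
\sum_{t=1}^n\log g_t\le-\log\mathbb E_{p_1}[w^n]\le-\log\mathbb E_{p_1}[w^T]. \tag{12}
$$

Let $n$ be the number of $t\in\{1,\dots,T\}$ with $m_{t+1}\ge1/T$. These are the first $n$ indices, so (10) gives $-\sum_{t=1}^n\log\rho_t\le\log T$. Combine this with (11), (12) and the inequality $\log(1+x/4)\ge x/5$ on $[0,1]$. We obtain

$$
\sum_{t=1}^nA_t\le5T\Lambda,\qquad\sum_{t=1}^nB_t\le5\log T .
$$

The index $n+1$ contributes at most $1$ to either sum. Each later index up to $T$ contributes at most $m_t<1/T$. Therefore

$$
\frac1T\sum_{t=1}^TA_t\le7\Lambda,\qquad B_T\le\frac1T\sum_{t=1}^TB_t\le7\Lambda, \tag{13}
$$

where we used that $B_t$ is nonincreasing. This proves the first bound in (5).

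**Capping the weights** For $0<\theta<w(\top)$, consider the loop with weights $w^\theta=\min\{w,\theta\}$, including at $\top$. We mark its objects with a superscript $\theta$, and put $L_\theta=\{w<\theta\}$.

Suppose that $\sigma\le\sigma'$ on $L_\theta$. Then $\bar\sigma(w\le s)\le\bar\sigma'(w^\theta\le s)$ for every $s$. For $s<\theta$ this is the assumption, and for $s\ge\theta$ the right side equals one. By Lemma 1(b),

$$
\sigma\le\sigma'\text{ on }L_\theta\quad\Longrightarrow\quad\Phi(\sigma)\le\Phi^\theta(\sigma')\text{ on }L_\theta. \tag{14}
$$

In particular, $\nu\le\nu^\theta$ on $L_\theta$. Let $q=\overline{\nu^\theta}$. Theorem 1, applied after rescaling the capped weights, gives

$$
F^\theta q=q,\qquad(1-\alpha)h^\theta_q(\theta)\le1. \tag{15}
$$

Statements (14) and (15) also hold when $b=\infty$.

**A nonincreasing error** Let $e_t=(p_t-q)_+(L_\theta)$. We claim that $e_{t+1}\le e_t$.

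Choose a distribution $p'$ on $\mathcal X\cup\{\top\}$ such that

$$
p_t\le p'\le p_t\vee q\ \text{ on }L_\theta,\qquad 0\le p'\le q\ \text{ elsewhere}.
$$

The lower envelope has mass at most one and the upper envelope has mass at least one, so a convex combination of the two will do. For this choice, $\mathrm{TV}(p',q)=e_t$.

By (14), $p_{t+1}\le F^\theta p'$ on $L_\theta$. Lemma 2 and (15) then give

$$
e_{t+1}\le\mathrm{TV}(F^\theta p',F^\theta q)\le\mathrm{TV}(p',q)=e_t .
$$

**The last iterate** If $\Lambda>1/16$, the second bound in (5) follows from $\mathcal E_T\le2$. If $\Lambda\le1/16$ and $\rho\le1-\Lambda$, it follows from

$$
\mathcal E_T\le2m_T\le2e^{-T\Lambda}\le2/T\le2\Lambda .
$$

In the remaining case, put $\varepsilon=\sqrt\Lambda\le1/4$ and $\theta=1-\varepsilon$. We then have $\rho>1-\varepsilon^2$.

On $L_\theta$ we have $q\ge\nu\ge\nu_t$ and $1-w>\varepsilon$, so $e_t\le A_t/\varepsilon$. Since $e_t$ is nonincreasing, (13) gives $e_T\le7\varepsilon$.

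Next, let $\Delta=\mathbb E_{\bar\nu}[w]-\mathbb E_q[w^\theta]$. The law of $w$ under $\bar\nu$ dominates the law of $w^\theta$ under $q$. Lemma 1(c), concavity and (15) therefore yield

$$
\rho\,(1+\Delta/4)\le(1-\alpha)h_q^\theta(1)\le1/\theta .
$$

As $\theta\rho\ge1-5\varepsilon/4\ge11/16$, it follows that $\Delta\le8\varepsilon$.

Finally, split the integral below over $L_\theta$ and its complement:

$$
\int(1-w)\,dp_T\le\big(1-\mathbb E_q[w^\theta]\big)+e_T+\varepsilon=\int(1-w)\,d\nu+\Delta+e_T+\varepsilon .
$$

Thus $A_T\le B_T+16\varepsilon$. By (13),

$$
\mathcal E_T\le2B_T+16\varepsilon\le14\varepsilon^2+16\varepsilon\le20\varepsilon .
$$

This proves (5). Statement (4) follows because $\Lambda_T\to0$ and $1-w$ is bounded away from zero on $\{r\le a\}$. ∎

### B.3 Unbounded rewards

We prove Theorem 3(c), and then (4) for $b=\infty$.

**The collapsed mass** Pools containing $\top$ contribute nothing to $h_{\bar\sigma}$. By symmetry among the $K$ candidates,

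$$
\Phi(\sigma)(\mathcal X)=\alpha+(1-\alpha)\,\sigma(\mathcal X)^K. \tag{16}
$$

Hence $\nu_t(\mathcal X)$ increases to the smallest root $x_*$ in $[0,1]$ of $x=\alpha+(1-\alpha)x^K$. By strict convexity, the only roots in $[0,1]$ are $x_*$ and $1$, and $x_*<1$ exactly when $(1-\alpha)K>1$. This proves Theorem 3(c).

**Convergence** If $x_*=1$, Theorem 1 gives (4). Assume therefore that $(1-\alpha)K>1$.

For $\theta<\theta'$, statement (14) gives $\nu\le\nu^{\theta'}\le\nu^\theta$ on $L_\theta$. As $\theta\to\infty$ through the integers, the densities of $\nu^\theta$ thus eventually decrease at almost every point. Their limit is the density of a measure $\nu'\ge\nu$ of mass at most one. The convergence is in total variation on each $L_R$.

Write $h^\theta$ for the function $h^\theta_q$ in (15). For $\theta\ge R$, pools with a rival outside $L_R$ contribute at most $Ks/R$ to $h^\theta(s)$, and likewise to $h_{\bar\nu'}(s)$. Letting $\theta\to\infty$ and then $R\to\infty$ shows that $h^\theta(s)\to h_{\bar\nu'}(s)$ for every $s$.

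Passing to the limit in the fixed-point equation for the densities and in (15), we obtain

$$
\Phi(\nu')=\nu',\qquad(1-\alpha)h_{\bar\nu'}(s)\le1\quad\text{for all }s .
$$

By (16), the mass of $\nu'$ is $x_*$ or $1$. If it were $1$, letting $s\to\infty$ would give $(1-\alpha)K\le1$, a contradiction. So its mass is $x_*$, and $\nu'=\nu$.

Now start the capped loop from $p_0$. By (14), $p_t\le p_t^\theta$ on $L_\theta$. For $R<\theta$, the bounded case of Theorem 2 gives $p_t^\theta(L_R)\to\nu^\theta(L_R)$. Letting $\theta\to\infty$ yields

$$
\limsup_{t\to\infty}p_t(L_R)\le\nu(L_R).
$$

Together with $p_t\ge\nu_t\uparrow\nu$, this proves (4). ∎

## C The collapse threshold

### C.1 General pool size

We prove Theorem 3(a) and (b). Write $h=h_{\bar\nu}$.

**Enough real data** Suppose that $\rho=1$. Since $h(1)<K$, we have $\alpha<1-1/K$. By (3), $w<1$ almost surely under $p_{\rm ref}$. Strict concavity then gives $(1-\alpha)h(w)>w$. By (2), $I$ is finite and

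$$
1\ge\nu(\mathcal X)>\alpha I. \tag{17}
$$

This proves the first implication in (a).

**Too little real data** Let $S$ be the total weight of $K-1$ draws from $\bar\nu$. Put $Z=1/(1+S)\in[1/K,1)$ and $\chi=\mathbb E[Z^2]/\mathbb E[Z]<1$. Then $h(1)=K\,\mathbb E[Z]\le1/(1-\alpha)$. For $s\le1$,

$$
h(1)-h(s)=K(1-s)\,\mathbb E\Big[\frac{S}{(1+S)(s+S)}\Big]\ge K(1-s)\,\mathbb E[Z(1-Z)] .
$$

Consequently,

$$
1-(1-\alpha)h(s)\ge1-\frac{h(s)}{h(1)}\ge(1-s)(1-\chi).
$$

By (2),

$$
\nu(\mathcal X)\le\frac{\alpha I}{1-\chi}. \tag{18}
$$

Since $Z(1-Z)\ge(1-Z)/K$, we have

$$
1-\chi\ge\frac1{h(1)}-\frac1K\ge1-\alpha-\frac1K .
$$

The right side of (18) is therefore below one when $\alpha(1+I)<1-1/K$. This completes (a).

**The limit of large pool size** If $\alpha I\ge1$, then $m=0$ for all $K$ by (a). Suppose that $\alpha I<1$, and let $\mu=\mathbb E[S]$.

Jensen's inequality gives $\mathbb E[Z]\ge1/(1+\mu)$, so $1+\mu\ge K(1-\alpha)\to\infty$. The Chernoff bound for sums of independent $[0,1]$-valued variables gives $\mathbb P(S<\mu/2)\le e^{-\mu/8}$. Hence

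$$
\chi\le(1+\mu)\big(e^{-\mu/8}+4/\mu^2\big)\to0 .
$$

By (18), $m>0$ for large $K$. Then $\rho=1$, so (17) applies as well. The two bounds show that $\nu(\mathcal X)\to\alpha I$. ∎

### C.2 Pools of size two

We prove Theorem 4. Define

$$
\tau(s,v)=\frac{s-v}{s+v},\qquad M_p(s)=\mathbb E_p[\tau(s,w)],\qquad\beta=\frac{\alpha}{1-\alpha}.
$$

For $K=2$ we have $h_p=1+M_p$. The equation $Fp=p$ is therefore equivalent to

$$
(\beta-M_p(w))\,p=\beta\,p_{\rm ref}. \tag{19}
$$

Let $\gamma=\min\{\beta,1/\beta\}$ and $\alpha'=\max\{\alpha,1-\alpha\}=1/(1+\gamma)$. Let $q$ be the limit of the loop with real-data fraction $\alpha'$. By Theorem 3(a), $q$ is a distribution on $\mathcal X$. Equation (19) for $\alpha'$ becomes

$$
\phi(w)\,q=p_{\rm ref},\qquad\text{where }\phi(z)=1-\gamma M_q(z). \tag{20}
$$

**Factorisation** Write $\phi(z)=1+\gamma-2\gamma f(z)$, with $f(z)=\mathbb E_q[z/(z+w)]$. Let $z$ be either nonzero and purely imaginary, or real and greater than one. All integrands below are then bounded. Integrate the identity

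$$
\frac z{z+u}\cdot\frac z{z-v}=\frac u{u+v}\cdot\frac z{z+u}+\frac v{u+v}\cdot\frac z{z-v}
$$

over independent weights $u,v$ drawn under $q$. With $k=2z^2/(z^2-w^2)$, this gives $f(z)f(-z)=\mathbb E_q[k\,f(w)]$. We also have $f(z)+f(-z)=\mathbb E_q[k]$. Expanding the product, we find

$$
\phi(z)\phi(-z)=(1+\gamma)^2-2\gamma\,\mathbb E_q[k\,\phi(w)]=(1+\gamma)^2D(z). \tag{21}
$$

The last step uses (20) and $4\gamma/(1+\gamma)^2=4\alpha(1-\alpha)$.

In the open right half-plane, $|M_q|<1$, so $\phi$ is bounded and analytic with positive real part. Such a function is outer (Garnett, 1981, Section II.4). This means that $\log|\phi|$ is the Poisson integral of its boundary values.

The function $\phi$ extends continuously to the nonzero imaginary axis, where (21) gives $|\phi(iy)|^2=(1+\gamma)^2D(iy)$. For $s>0$, the Poisson formula thus reads

$$
\log\phi(s)=\log(1+\gamma)+\frac s\pi\int_0^\infty\frac{\log D(iy)}{s^2+y^2}\,dy .
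$$

Equivalently, $1/\phi(s)=\alpha'H(s)$. For $\alpha\ge1/2$ we have $\nu=q$, which proves the first case of (6). In that case, $\rho<1$ by Theorem 3(a).

**Real data in the minority** Now let $\alpha<1/2$, so that $\gamma=\beta$ and $\alpha'=1-\alpha$. On $(1,\infty)$, the function $D$ is continuous and increases strictly from $1-4\alpha(1-\alpha)J$ to $(1-2\alpha)^2>0$. It has a zero there exactly when $\alpha>\alpha_c$.

Take $z$ as in the theorem. When $z=1$, we have $J<\infty$, and (21) extends to $z=1$ by monotone convergence. Define

$$
\sigma=\beta\,\frac{z+w}{z-w}\,q=\alpha H(w)\,\frac{z+w}{z-w}\,p_{\rm ref}.
$$

By (21),

$$
1-\sigma(\mathcal X)=\phi(-z)=\frac{(1+\beta)^2D(z)}{\phi(z)}=\frac{H(z)D(z)}{1-\alpha}. \tag{22}
$$

This is zero when $z>1$, and nonnegative when $z=1$.

Let $p=\bar\sigma$. Any mass that $p$ places at $\top$ has weight $z$, so $\tau(z,w)\,p=\beta q$. In particular, $M_p(z)=\beta$. The subtraction formula for $\tanh$ gives

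$$
\tau(z,v)-\tau(s,v)=\tau(z,s)\big(1-\tau(z,v)\,\tau(s,v)\big).
$$

Integrating over the weight $v$ under $p$, we obtain

$$
\beta-M_p(s)=\tau(z,s)\big(1-\beta M_q(s)\big)=\tau(z,s)\,\phi(s).
$$

Hence $(\beta-M_p(w))\,p=\beta\,\phi(w)\,q=\beta\,p_{\rm ref}$. By (19), $\sigma$ is a fixed point of $\Phi$. Moreover,

$$
(1-\alpha)h_p(1)\le(1-\alpha)h_p(z)=1, \tag{23}
$$

with strict inequality when $z>1$.

It remains to show that $\sigma=\nu$. By minimality, $\nu\le\sigma$, so the two are equal if $m=0$. If $m>0$, then $\rho=1$ and $p_{\rm ref}(w=1)=0$. Lemma 1(c), applied to $\bar\sigma\preceq\bar\nu$, and (23) give

$$
\int(1-w)\,d(\sigma-\nu)=0 .
$$

Since $\sigma$ puts no mass on $\{w=1\}$, we again conclude that $\sigma=\nu$.

This proves the second case of (6). Equation (22) gives (7), and (23) gives $\rho<1$ when $\alpha>\alpha_c$. ∎
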